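# Sharp Oracle Inequalities for Optimal Regression Trees and the $(\log N)^{3/2}$ Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Optimal Regression Tree (ORT) minimizes the residual sum of squares plus $\lambda$ per leaf over all decision trees on a lattice of $N$ points. Its known oracle inequalities multiply the approximation error by a factor larger than one. We ask how large $\lambda$ must be for this factor to be exactly one. The usual penalty, of order $\sigma^2\log N$, suffices in dimension one and in no other dimension. In the plane it can leave an excess risk of $\sigma^2N^{1-o(1)}$ over a tree with $\sqrt N$ leaves. A penalty of order $\sigma^2(\log N)^2$ suffices for every planar signal, and $\sigma^2(\log N)^3$ suffices in every dimension. For additive signals in the plane we determine the threshold up to constants: it is $\sigma^2(\log N)^{3/2}$.

## 1. Introduction

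A decision tree is often fitted to a signal that no small tree approximates well. The natural goal is then to do almost as well as the best small tree. Chatterjee and Goswami (2021, Theorem 2.1) proved that ORT, tuned with $\lambda\ge C\sigma^2\delta^{-1}\log N$, satisfies
$$
\mathbb E\|\hat\theta-\theta^*\|^2\le \inf_\theta\Big\{\frac{1+\delta}{1-\delta}\|\theta-\theta^*\|^2+\frac{\lambda k(\theta)}{1-\delta}\Big\}+\frac{C\sigma^2}{\delta(1-\delta)},
$$
where $k(\theta)$ counts leaves. They remarked that a leading constant of one seems beyond their technique. The random design bounds of Xu, Ghosh and Tan (2026, Theorem 3.1) carry the same factor.

The factor matters. If the approximation error is of order $N$, even the best $\delta$ bounds the excess mean squared error over a $k$-leaf tree only by $\sqrt{k\log N/N}$. Moreover, that choice of $\delta$ depends on $k$.

General theory suggests that nothing better is possible. For a general dictionary, any procedure that selects one element has worst case excess risk of order $N^{-1/2}$ or more (Rigollet and Tsybakov, 2012, Theorem 2.1). The standard remedy is to average the candidates (Leung and Barron, 2006), which gives up the single tree.

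We ask whether a penalty that does not depend on the signal can make ORT itself *sharp*, meaning that the leading constant is one, and how large that penalty must be.

- **Arbitrary signals.** A polylogarithmic penalty suffices. The excess mean squared error is then $k/N$ up to logarithms, for all $k$ at once (Theorem 2.1).
- **Additive signals.** In the plane, the necessary and sufficient order is $\sigma^2(\log N)^{3/2}$. Below it the sharp inequality fails by a power of $N$ (Theorems 3.1 and 3.2).

The exponent $3/2$ is twice the exponent in the matching theorem of Leighton and Shor (1989). Ding and Wirth (2023) showed that this exponent governs the planar random field Ising model. Our lower bound finds that model's mechanism inside ORT.

### 1.1. Problem Setting and Definitions

We observe $y=\theta^*+\sigma Z$ on $[n]^d$, where $n\ge2$ and $Z$ has independent standard Gaussian entries. Put $N=n^d$ and $L=\log N$. A *rectangle* is a product of intervals, and there are at most $N^2$ of them. A partition of a rectangle is *hierarchical* if it arises by repeatedly cutting one rectangle into two. The rectangles that occur along the way are the *nodes* of its tree. All partitions below are hierarchical.

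Fix a degree $r\ge0$. Let $P_R$ be the orthogonal projection onto arrays that vanish off $R$ and are polynomials of degree at most $r$ on $R$. Let $P_\Pi=\sum_{R\in\Pi}P_R$. ORT is $\hat\theta=P_{\hat\Pi}y$, where $\hat\Pi$ minimizes
$$\|y-P_\Pi y\|^2+\lambda|\Pi|.$$
With $k(\theta)=\min\{|\Pi|:P_\Pi\theta=\theta\}$, the sharp oracle inequality is
$$
\mathbb E\|\hat\theta-\theta^*\|^2\le\inf_{\theta}\big\{\|\theta-\theta^*\|^2+2\lambda k(\theta)\big\}.\tag{1}
$$
The positive constants $C,c$ depend only on $d$ and $r$ and may change between occurrences.

Sections 2 and 3 state the results and Section 4 discusses their limits. The proofs are in Section 5, with supporting lemmas in Section 6.

## 2. A Sharp Oracle Risk Bound for ORT

**Theorem 2.1.** *For all $d\ge1$ and $r\ge0$, if $\lambda\ge C\sigma^2(\log N)^{\min(d,3)}$, then (1) holds for every $\theta^*$.*

Selection among general models fails when two candidates fit about equally well and are far apart. Trees limit this situation. Trees with $k$ and $k'$ leaves have a common refinement with at most $kk'$ leaves, and if their fits are too far apart, that refinement beats both. The proof applies this observation at every scale.

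## 3. Results for Additive Signals

In this section $r=0$. A planar signal is *additive* if $\theta^*(i,j)=G(i)+F(j)$. Nothing is assumed about $F$ or $G$.

**Theorem 3.1 (Sufficiency).** *Let $d=2$. If $\lambda\ge C\sigma^2(\log N)^{3/2}$, then (1) holds for every additive $\theta^*$.*

**Theorem 3.2 (Necessity).** *Let $d=2$, let $n$ be even, and suppose that $C\sigma^2\log N\le\lambda\le c\sigma^2(\log N)^{3/2}$. There are an additive $\theta^*$ and an array $\theta_0$ with $k(\theta_0)\le\sqrt N$ such that*
$$
\mathbb E\|\hat\theta-\theta^*\|^2\ge\|\theta_0-\theta^*\|^2+\sigma^2N\exp\big\{-C(\lambda/\sigma^2)^{2/9}(\log N)^{2/3}\big\}.
$$
*The last term is at least $\sigma^2N^{0.9}$.*

- At the usual penalty the excess is at least $\sigma^2N\exp\{-O((\log N)^{8/9})\}$, while (1) would allow only $O(\sigma^2\sqrt N\log N)$. Extra logarithms in the remainder cannot repair (1).
- The signal is $\alpha(-1)^j+\beta(-1)^i$, with $\beta$ slightly below $\alpha$. Informally, a tree can fit each region by rows or by columns. The number of leaves acts as an interface energy, the noise as a random field, and $\alpha-\beta$ as a weak external field favoring rows. Rough interfaces collect enough noise to pay for their leaves, so ORT fits columns where rows are better.

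**Corollary 3.3.** *Let $d\ge2$, let $n$ be even, and suppose that $C\sigma^2\log N\le\lambda\le c\sigma^2(\log N)^{3/2}$. There are $\theta^*$ and $\theta_0$ with $k(\theta_0)\le n+d$ and*
$$\mathbb E\|\hat\theta-\theta^*\|^2\ge\|\theta_0-\theta^*\|^2+\sigma^2n^{3/2}.$$

Thus a large constant multiple of $\sigma^2\log N$ makes ORT sharp if and only if $d=1$.

## 4. Discussion

The threshold is determined here only for additive planar signals. For arbitrary signals and $r=0$, we have shown that its exponent lies in $[3/2,2]$ when $d=2$ and in $[3/2,3]$ when $d\ge3$. We expect $3/2$ in the plane but have not proved it.

The range of $\lambda$ in Theorem 3.2 is nonempty only for very large $N$. That theorem therefore says which risk bounds can hold, and should not be read as tuning advice for moderate samples.

## 5. Proofs

### 5.1. Reduction to a Gaussian maximum

Put $\mu=2\lambda$, $f_\Pi=P_\Pi\theta^*$ and $b(\Pi)=\|\theta^*-f_\Pi\|^2$. We use the same notation for a partition $\pi$ of a rectangle $R$, restricting norms to $R$. The trivial partition of $R$ is written $R$.

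Let $\Pi^*$ minimize $b(\Pi)+\mu|\Pi|$. The minimum is the right side of (1). Define
$$
w(R)=\max_\pi\big\{\mu^{-1}\|f_\pi-f_R\|^2-|\pi|+2\big\}\ge1,\qquad w(\Pi)=\sum_{R\in\Pi}w(R),
$$
where $\pi$ ranges over partitions of $R$. Let $\operatorname{ov}(\Pi,\Pi')$ count the intersecting pairs in $\Pi\times\Pi'$.

**Lemma 5.1.** *For all $\Pi,\Pi'$,*
$$\mu\big(w(\Pi)+w(\Pi^*)\big)\le b(\Pi)-b(\Pi^*)+2\mu|\Pi|,\tag{2}$$
$$\|f_\Pi-f_{\Pi'}\|^2\le2\mu\big(w(\Pi)+w(\Pi')+2\operatorname{ov}(\Pi,\Pi')\big).\tag{3}$$

*Proof.* Refine each $R\in\Pi$ by its maximizing $\pi$. Since $\|f_\pi-f_R\|^2=b(R)-b(\pi)$, the optimality of $\Pi^*$ gives
$$b(\Pi^*)+\mu|\Pi^*|\le b(\Pi)+2\mu|\Pi|-\mu w(\Pi).$$
Taking $\Pi=\Pi^*$ shows that $w(\Pi^*)\le|\Pi^*|$, and (2) follows.

The restriction of $\Pi'$ to any rectangle is hierarchical. So the common refinement $\Pi''$ satisfies $\|f_{\Pi''}-f_\Pi\|^2\le\mu(w(\Pi)+\operatorname{ov}(\Pi,\Pi'))$. The same holds with $\Pi$ and $\Pi'$ exchanged, which gives (3). ∎

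Define
$$\Xi=\max_\Pi\frac{\langle Z,f_\Pi-f_{\Pi^*}\rangle}{\sqrt\mu\,(w(\Pi)+w(\Pi^*))}\ge0.$$
By (3), it is a $\sqrt2$-Lipschitz function of $Z$.

**Proposition 5.2.** *If $\lambda\ge C\sigma^2((\mathbb E\Xi)^2+L)$, then (1) holds.*

*Proof.* Consider the event that $2\sigma\Xi\le\sqrt\mu/8$ and $\sigma^2\|P_RZ\|^2\le\mu/8$ for all $R$. By Gaussian concentration, taking $C$ large makes its failure probability smaller than any prescribed power of $1/N$.

Write $\Delta=b(\hat\Pi)-b(\Pi^*)$, $\hat k=|\hat\Pi|$ and $k^*=|\Pi^*|$. On the event, the optimality of $\hat\Pi$ and (2) give
$$
\begin{aligned}
\Delta+\lambda\hat k&\le\lambda k^*+2\sigma\langle Z,f_{\hat\Pi}-f_{\Pi^*}\rangle+\sigma^2\|P_{\hat\Pi}Z\|^2\\
&\le\lambda k^*+\tfrac18\Delta+\tfrac34\lambda\hat k.
\end{aligned}
$$
Hence
$$\|\hat\theta-\theta^*\|^2\le b(\Pi^*)+\Delta+\tfrac14\lambda\hat k\le b(\Pi^*)+\tfrac87\lambda k^*.$$
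Comparison with the partition into singletons always gives $\|\hat\theta-\theta^*\|^2\le2\lambda N+2\sigma^2\|Z\|^2$. By Cauchy–Schwarz, the complementary event adds at most $\frac67\lambda$ to the risk. ∎

### 5.2. Proof of Theorem 2.1

For a power of two $m\le2N^2$, let $\mathcal T_m=\{\Pi:w(\Pi)+w(\Pi^*)\le m\}$. It has at most $N^{2m}$ members, each with at most $m$ leaves. It suffices to prove, for nonempty $\mathcal T_m$, that
$$\mathbb E\max_{\Pi\in\mathcal T_m}\langle Z,f_\Pi\rangle\le C\sqrt\mu\,m\,L^{\min(d,3)/2}.\tag{4}$$
Indeed, partitions outside all these classes contribute at most $\sqrt6\|Z\|/N$ to $\Xi$, by (3) and $\operatorname{ov}\le N$. Concentration and a union bound over the $O(L)$ values of $m$ then give $\mathbb E\Xi\le CL^{\min(d,3)/2}$, and Proposition 5.2 applies.

**Case $d=1$.** Here $\operatorname{ov}\le2m$, so $\{f_\Pi\}$ has diameter at most $C\sqrt{\mu m}$. The maximal inequality for $N^{2m}$ Gaussians gives (4).

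**Case $d\ge3$.** Fix an integer $q\le m$ and a tree for $\Pi$. Repeatedly choose a lowest node with at least $m/q$ unassigned leaves, and assign those leaves to it. Assign any remaining leaves to the root.

At most $q+1$ nodes are chosen, and each receives at most $2m/q$ leaves. The leaves assigned to a node tile that node minus the chosen nodes below it. Two partitions with the same chosen nodes therefore have $\operatorname{ov}\le2m^2/q$.

By (3), the set $\{f_\Pi\}$ is covered by $N^{2q+2}$ sets of diameter at most $4\sqrt\mu\,m/\sqrt q$. Dudley's entropy bound now gives $C\sqrt{\mu L}\,m\log(2m)$, which proves (4).

**Case $d=2$.** Write $R\to R'$ if the bottom row of $R$ meets the left column of $R'$ at a site other than the lowest site of that column. This never happens within one partition. Inspecting the bottom left site of $R\cap R'$ shows that
$$\operatorname{ov}(\Pi,\Pi')\le2m+\#\{(R,R')\in\Pi\times\Pi':R\to R'\text{ or }R'\to R\}.\tag{5}$$

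Let $\Pi$ be the random maximizer in (4). We reveal it by yes/no questions while tracking marginal entropies, as in correlation rounding (Raghavendra and Tan, 2012). Let $c_R$ be the probability that $R\in\Pi$ given the answers so far, and put
$$\Phi=\sum_Rc_R\log(1/c_R)\ge0.$$
Initially $\Phi\le2mL+1$, because $x\log(1/x)\le2Lx+N^{-2}$.

A *$t$-conflict* is a pair of families $\mathcal H,\mathcal V$, each of $c$-mass at least $t$, with $R\to R'$ for all $R\in\mathcal H$ and $R'\in\mathcal V$. Given a $t$-conflict, ask whether $\Pi$ contains a member of $\mathcal H$. Let $p$ be the probability of a yes.

Members of $\mathcal H$ occur only after a yes, and members of $\mathcal V$ only after a no. The remaining terms of $\Phi$ do not increase on average, by concavity. So the expected decrease of $\Phi$ is at least
$$t\log\frac1p+t\log\frac1{1-p}\ge t.$$

Run stages $s=\log_2m,\dots,0$. In stage $s$, ask such questions until no $2^s$-conflict remains. This terminates, since each question properly splits a finite support. Let $h_s$ be the expected number of questions asked up to the end of stage $s$. Adding the decreases of $\Phi$ gives
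$$\sum_s2^sh_s\le CmL.\tag{6}$$

Let $g_s$ be the conditional mean of $f_\Pi$ at the end of stage $s$, and put $g_{\log_2m+1}=\mathbb Ef_\Pi$. Apply (3), (5) and Lemma 6.4 to two conditionally independent copies of $\Pi$. This gives $\mathbb E\|f_\Pi-g_s\|^2\le C\mu2^sm$. The same bound holds for $s=\log_2m+1$, since $\operatorname{ov}\le m^2$.

Suppose that $Y$ is a random leaf of a binary tree, has expected depth $h$, and is arbitrarily coupled with $Z$. For fixed unit vectors $u_y$, Kraft's inequality gives
$$\mathbb E\sum_y2^{-\operatorname{depth}(y)}e^{\langle Z,u_y\rangle^2/4}\le\sqrt2.$$
Jensen's inequality then gives $\mathbb E\langle Z,u_Y\rangle^2\le C(1+h)$.

Apply this, with Cauchy–Schwarz, to each increment $g_s-g_{s+1}$. Apply it also to $f_\Pi-g_0$, for which $h\le CmL$. We obtain
$$\mathbb E\langle Z,f_\Pi\rangle\le C\sum_s\sqrt{\mu2^sm(1+h_s)}+Cm\sqrt{\mu L}\le C\sqrt\mu\,mL,$$
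using (6) and the fact that there are $O(L)$ stages. ∎

### 5.3. Proof of Theorem 3.1

Rescale so that $\mu=1$. By Proposition 5.2, it suffices to show that $\mathbb E\Xi\le CL^{3/4}$. Since $f_\Pi=P_\Pi F+P_\Pi G$, symmetry lets us treat only $F$.

**Step 1: nested approximations of $F$.** Let $T=\lfloor\log_2n\rfloor$, and let $\mathcal P_{T+1}$ be the partition of $[n]$ into singletons. Write $F_t$ for the piecewise average of $F$ on $\mathcal P_t$. For $t=T,\dots,0$, choose the interval partition $\mathcal P_t$ to minimize
$$\|F-F_t\|^2+2^{1-t}|\mathcal P_t|$$
among coarsenings of $\mathcal P_{t+1}$. Put $\phi_t=F_t-F_{t-1}$ and $\rho_t(J)=2^t\sum_{j\in J}\phi_t(j)^2$.

Let $a_t(j)$ be the length of the interval of $\mathcal P_t$ containing $j$. Isolating that interval within $\mathcal P_{t-1}$ takes at most two cuts. If $a_t(j)<a_{t-1}(j)$, it lowers the squared error by at least $\phi_t(j)^2/(a_t(j)^{-1}-a_{t-1}(j)^{-1})$. Optimality therefore gives
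$$2^t\phi_t(j)^2\le8\big(a_t(j)^{-1}-a_{t-1}(j)^{-1}\big).\tag{7}$$

Next let $J$ be an interval inside one interval of $\mathcal P_{s-1}$. Four cuts isolate the intervals of $\mathcal P_s$ that contain the ends of $J$. The resulting change of fit has squared norm at most $16\cdot2^{-s}$, and it has the same sum over $J$ as $\phi_s$. Hence $|\sum_J\phi_s|\le4\sqrt{2^{-s}|J|}$.

For an arbitrary interval $J$ this bound at most doubles, because $\phi_s$ sums to zero on each interval of $\mathcal P_{s-1}$. Summing over $s>t$ gives
$$\Big|\sum_J(F-F_t)\Big|\le C\sqrt{2^{-t}|J|}.\tag{8}$$

**Step 2: one rectangle.** Let $R=I\times J$ and $t=t(R)=\lfloor\log_2|I|\rfloor$. Suppose that $p$ intervals of $\mathcal P_t$ lie inside $J$. Let $\pi$ be the partition that $\mathcal P_t$ induces on $J$. By the definition of $w$,
$$|I|\,\|P_\pi F-\bar F_J\|_J^2\le w(R)+p.$$
Merging the $p$ intervals cannot improve $\mathcal P_t$. So $2(p-1)\le w(R)+p$, that is, $p\le w(R)+2$.

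Put $e_R=(\bar F_J-F_{t(R)})1_R$. Applying (8) to the two end pieces of $\pi$, and telescoping (7), gives
$$\|e_R\|^2\le Cw(R),\qquad\sum_{t=1}^{t(R)}\rho_t(J)\le8(p+2)\le Cw(R).\tag{9}$$

**Step 3: layers.** At level $t$, call $R$ *wide* if $t(R)\ge t$ and *narrow* otherwise. Let $A_t(\Pi)$ be the union of the wide leaves of $\Pi$. Then
$$P_\Pi F=F_0+\sum_{t=1}^T\phi_t1_{A_t(\Pi)}+\sum_{R\in\Pi}e_R.$$
By (9) and the Gaussian maximal inequality, the $e_R$ contribute at most $C\sqrt L$ to $\mathbb E\Xi$. It remains to bound $\sum_t\langle Z,\phi_tu_t\rangle$, where
$$u_t=1_{A_t(\Pi)}-1_{A_t(\Pi^*)}.$$
The function $u_t$ is a signed sum of the indicators of the wide leaves of $\Pi$ and $\Pi^*$. It is also a signed sum of the indicators of their narrow leaves.

Extend $Z$ independently to $\mathbb Z\times[n]$. For each $t$, stretch site $(i,j)$ into a planar rectangle of width $2^{-t}$ and height $2^t\phi_t(j)^2\le8$, preserving the order of the sites. On a larger probability space there is a planar white noise $W_t$ that gives this rectangle the mass $\phi_t(j)Z_{ij}$.

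Let $E_1$ and $E_2$ average over unit intervals in the two stretched coordinates. We split $\langle Z,\phi_tu_t\rangle=W_t(u_t)$ using
$$u_t=E_1E_2u_t+(1-E_1)u_t+E_1(1-E_2)u_t.$$

*First term.* View $E_1E_2u_t$ as a function on $\mathbb Z^2$. Its horizontal variation is at most $2\sum_{\text{wide}}\rho_t(J)$. Its vertical variation is at most $2\sum_{\text{narrow}}2^{-t}|I|$. By (9), these sum over $t$ to at most $C(w(\Pi)+w(\Pi^*))$. Theorem 6.1, with concentration over the $T$ levels, bounds the contribution to $\mathbb E\Xi$ by $CL^{3/4}$.

*Second term.* Use the wide leaves. A leaf $R=I\times J$ contributes
$$\pm\sum_{i\in\mathbb Z,\ j\in J}Z_{ij}\sum_{t\le t(R)}\eta_t(i)\phi_t(j).$$
Here $\eta_t$ depends only on $I$ and $t$, satisfies $|\eta_t|\le1$, and is supported on at most $2^{t+1}$ points. The variance of this Gaussian is at most
$$\sum_{j\in J}\sum_{s,t\le t(R)}2^{1+\min(s,t)}|\phi_s(j)\phi_t(j)|\le C\sum_{t\le t(R)}\rho_t(J)\le Cw(R).$$
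The contribution to $\mathbb E\Xi$ is therefore at most $C\sqrt L$.

*Third term.* Use the narrow leaves. For each $t>t(R)$, the leaf $R$ contributes a Gaussian of variance at most $2^{1-t}|I|$. These standard deviations have a bounded sum, so the contribution is again at most $C\sqrt L$. ∎

### 5.4. Proof of Theorem 3.2

Take $\sigma=1$ and $C_0L\le\lambda\le c_0L^{3/2}$. We choose a small $\varepsilon$, then a large $C_0$, then a small $c_0$. This forces $N$ to be large. Unnumbered constants in this proof do not depend on these choices.

Let $F(j)=(-1)^j$, $G(i)=(-1)^i$ and $\alpha_0^2=\varepsilon\lambda^{5/3}/L$. We consider the signals
$$\theta^*=\alpha F+\beta G,\qquad \alpha_0\le\alpha\le e^3\alpha_0,\qquad\beta=(1-s)\alpha,\qquad 0\le s\le1/L.$$
The comparator $\theta_0=\alpha F$ has $n$ leaves and error $\beta^2N$. Put $p_0=\lambda^2/(\alpha^2L)$. It exceeds any fixed constant and is at most $L$. Also
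$$\alpha^2\le C\varepsilon\lambda,\qquad\alpha^2/p_0^2\le C\varepsilon\lambda/L.\tag{10}$$

A leaf is a *column* if its width is one, a *row* if its height is one, and a *block* otherwise. A singleton is counted in just one of the first two classes. Write $k=|\Pi|$, let $M$ be the total area of the blocks, and put
$$\Gamma=\sum_{\text{rows and columns}}1/|R|.$$
Short leaves lower the bias, and $\Gamma$ measures by how much. We first show that $\Gamma$ is small for ORT.

**Step 1: a good event.** With probability at least $1-N^{-3}$, the following three statements hold for all $\psi\in\{1,F,G\}$.

1. For every rectangle $R$, $|\langle Z,\psi1_R\rangle|\le C\sqrt{L|R|}$.
2. In any rectangle of width $p$ and height $q$, take the largest squared sum of $Z$ over a segment of each vertical line. These $p$ numbers total at most $Cq(p+L)$. The transposed statement also holds.
3. For every set $A$ inside a square of side at most $2L$, $|\langle Z,\psi1_A\rangle|\le C\sqrt{L\,\partial_hA\,\partial_vA}$.

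Here $\partial_hA$ and $\partial_vA$ are the lengths of the horizontal and vertical boundary of $A$, with sites drawn as unit squares. All three statements follow from Gaussian concentration and a union bound. The mean is controlled by Doob's inequality in the second, and by Lemma 6.3 in the third.

We work on this event. In particular, $\|P_\Pi Z\|^2\le\lambda k/8$ for all $\Pi$.

**Step 2: short leaves are rare.** We claim that $\hat\Pi$ satisfies
$$\alpha^2\Gamma\le\lambda k/(16L).\tag{11}$$

Fix a tree for $\hat\Pi$. Let $Q$ be a node whose shorter side is at most $L$ and whose longer side is at least $36\lambda/\alpha^2$. Until (14), all counts refer to $Q$. Let $p$ and $q$ be its width and height, and let $k_c$ and $k_r$ count its columns and rows. After transposing if necessary,
$$p\le\tfrac32q,\qquad p\le k_c+\tfrac34k_r+3M/q.\tag{12}$$

To see this when the aspect ratio is at least $3/2$, take $p$ to be the shorter side and count area. Otherwise, orient $Q$ so that $x=k_r/q\le x'=k_c/p$. A site lies in a block if its horizontal line contains no row and its vertical line contains no column. So $M\ge pq(1-x)_+(1-x')_+$. Now (12) follows from
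$$1\le x'+x/2+3(1-x)_+(1-x')_+,$$
which is checked separately for $x\ge2/3$ and $x<2/3$. Transposing exchanges $\alpha$ and $\beta$, which does not affect the estimates below.

Call a column *long* if its length exceeds $q/2$. There are at most $p$ long columns. Let $D$ count all other leaves, and let $k_s$ count the columns among them. Counting area gives
$$p\le k_c-\tfrac12k_s+\tfrac32k_r+M/q.$$
Average this with (12), using weights $1/6$ and $5/6$, to get
$$k-p\ge D/12-3M/q.\tag{13}$$

Define the *gain* of a leaf $R$ as $\|y-\beta G\|_R^2-\|y-P_Ry\|_R^2$. A column has gain $\|P_R(\alpha F+Z)\|^2\ge0$. The subtree at $Q$ is optimal for $Q$. Comparing it with $p$ full columns shows that its total gain is at least $\lambda(k-p)$. On the other hand, Step 1 gives these upper bounds:

- The long columns together gain at most $C(\alpha^2+L)$. So does each other column.
- A row gains at most $2\langle Z,(\alpha F-\beta G)1_R\rangle+C(\alpha^2+L)$, since $|\alpha^2-\beta^2|\,p\le3\alpha^2$.
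- A block has $b(R)\ge\frac89(\alpha^2+\beta^2)|R|$, so it gains at most $CL-\alpha^2|R|/2$.

The union $A$ of the rows satisfies $|A|\le pD$, $\partial_vA\le2D$ and $\partial_hA\le4p+2D+M$. Cut $Q$ into bands of height $p$. For some offset, this adds at most $2|A|/p\le2D$ to the horizontal boundary. Apply the third statement of Step 1 in each band, followed by Cauchy–Schwarz. This gives
$$\lambda(k-p)\le C(\alpha^2+L)(1+D)+C\alpha\sqrt{LD(p+D+M)}-\alpha^2M/2.$$

The middle term is at most $\lambda D/48+C(\lambda/p_0)(p+D+M)$. Also $\lambda/p_0\le\alpha^2/C_0$ and $3\lambda/q\le\alpha^2/8$. Combining these facts with (10) and (13), we get
$$D+6\alpha^2M/\lambda\le\tfrac12+C_1p/p_0\tag{14}$$
for an absolute constant $C_1\ge1$. Then (13) gives $k\ge p/2$. Since $D$ is an integer, it follows that $D\le4C_1k/p_0$.

For $36\lambda/\alpha^2\le\ell\le L$, consider the maximal nodes whose shorter side is at most $\ell$. They are disjoint and contain every row and column. Each inherits from its parent a side longer than $\ell$, so (14) applies to it.

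First take $\ell=p_0/(4C_1)$, which is allowed when $C_0$ is large. Then $D=0$ in each such node, so every row and column of $\hat\Pi$ has length at least $p_0/(12C_1)$. Next take $\ell=L$. All but a fraction $4C_1/p_0$ of the leaves in each node have length at least $L/3$. Together these give $\Gamma\le C(L^{-1}+p_0^{-2})k$, and (10) yields (11).

**Step 3: staircases are profitable.** Put
$$B=b(\Pi)-\beta^2N,\qquad X=2\langle Z,f_\Pi-\alpha F\rangle.$$
ORT maximizes the score
$$S=X-B+\|P_\Pi Z\|^2-\lambda k.$$
The partition into full rows shows that $\max S\ge-\lambda n$.

Now take $\alpha=\alpha_0$ and $s=N^{-2}$. Group the sites into $2\times2$ cells, and the cells into $K\times K$ squares. In each square, choose the set of cells lying below a nondecreasing function. Let $A$ be the union of the chosen cells.

Within a square, either the last column of cells lies in $A$ or the top row of cells avoids $A$. Peel that column or row off, split it lengthwise in two, and repeat. This tiles $A$ by columns and the rest of the square by rows, with at most $4K$ leaves. The margins of the lattice need at most $2n$ further rows.

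All these leaves have even length. Hence $X=2\langle Z,(\beta G-\alpha F)1_A\rangle$ and $B\le2\alpha^2/N$. By Lemma 6.2, the best choice of $A$ contributes at least $c\alpha K(\log K)^{3/4}$ to $\mathbb EX$ per square. This exceeds $6\lambda K$ for some power $K$ of $64$ with
$$\log K\le C(\lambda/\alpha_0)^{4/3}=C\varepsilon^{-2/3}\lambda^{2/9}L^{2/3}.\tag{15}$$
For small $c_0$ we have $K\le N^{0.01}$. The maximal $X$ is a $4\alpha n$-Lipschitz function of $Z$. So, with probability at least $1-N^{-3}$,
$$\max S\ge c\lambda N/K.\tag{16}$$

**Step 4: turning score into bias.** Put $\alpha_l=\alpha_0(1+1/L)^l$ and $s_l=2^lN^{-2}$. Let $l_*\le3L$ be the last index with $s_l\le1/L$. A subscript $l$ refers to the signal with these parameters.

Let $V=\|P_\Pi G\|^2$ and $U=\sum_R|R|(1-\bar F_R^2-\bar G_R^2)$. A row or column contributes at least $-1/|R|$ to $U$, and a block contributes at least $7|R|/9$. Direct calculation therefore gives
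$$B^+:=B+\alpha^2\Gamma=\alpha^2\big(U+\Gamma+(2s-s^2)V\big)\ge\alpha^2(M/2+sV).\tag{17}$$
For a fixed partition, it follows that $B_{l+1}-B_l\le2B_l^+$ and
$$
\begin{aligned}
X_{l+1}-X_l&=X_l/L-2\alpha_{l+1}s_l\langle Z,P_\Pi G\rangle\\
&\ge X_l/L-2B_l^+-\|P_\Pi Z\|^2/L.
\end{aligned}
$$

Evaluate these at $\hat\Pi_l$, and write $\hat S_l$ and $\hat B_l$ for its score and excess bias. Use (11) together with
$$X_l\ge S_l+\lambda k-\alpha_l^2\Gamma-\|P_\Pi Z\|^2.$$
The multiples of $\lambda k/L$ that remain have a positive sum, so
$$\hat S_{l+1}\ge\hat S_l+\hat S_l/L-4\hat B_l\ge\hat S_l-\lambda n/L-4\hat B_l.\tag{18}$$

At $l=l_*$ we have $s>1/(2L)$. The first statement of Step 1, applied leaf by leaf, and (17) give
$$X\le C\alpha\sqrt{Lk(V+M)}\le\lambda k/2+2LB^+.$$
With (11), this yields $\hat S_{l_*}\le2L\hat B_{l_*}$. Summing (18) and using (16), we obtain
$$2L\hat B_{l_*}+4\sum_{l<l_*}\hat B_l\ge c\lambda N/K-3\lambda n.$$

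This holds with probability at least $1-2N^{-3}$, and $\hat B_l\ge-\lambda N$ always. The coefficients on the left total at most $14L$. Hence some deterministic $l$ satisfies
$$\mathbb E\hat B_l\ge c\lambda N/(KL)\ge N/K.$$
Since $\|\hat\theta-\theta^*\|^2\ge b(\hat\Pi)=\|\theta_0-\theta^*\|^2+\hat B_l$, the theorem follows from (15). ∎

### 5.5. Proof of Corollary 3.3

Let $d\ge3$. Place the planar $\theta^*$ and $\theta_0$ on $H=[n]^2\times\{1\}^{d-2}$, and give both arrays the value $\tau$ elsewhere. For fixed $Z$ and large $\tau$, no leaf of $\hat\Pi$ meets both $H$ and its complement.

A leaf avoiding $H$ meets at most one of the $d-2$ translates of $H$ by the last coordinate vectors. So at least $d-2$ leaves avoid $H$. With probability at least $1-N^{-3}$, every rectangle satisfies $\sigma^2\|P_RZ\|^2\le\lambda/d$. On this event exactly $d-2$ leaves avoid $H$, since otherwise it would be better to start by isolating $H$ with $d-2$ cuts.

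Each of these leaves then contains a whole translate. So no node meeting the complement of $H$ is cut in the first two coordinates. Thus $H$ is a node, and its subtree is the planar ORT.

Section 5.4 bounds the expected planar bias from below, and that bias never exceeds $\lambda n^2$. Fatou's lemma as $\tau\to\infty$ completes the proof. ∎

## 6. Auxiliary Results

Below, $\xi$ is an array of independent standard Gaussians. The first result is a Gaussian form of the Leighton–Shor theorem, essentially contained in Talagrand (2014). See Ding and Wirth (2023, Proposition 2.2 and equation (11)).

**Theorem 6.1.** *Let $K\ge3$ and $\Lambda=\max_A|\sum_A\xi|/|\partial A|$, where $A$ ranges over nonempty connected subsets of $[-K,K]^2\cap\mathbb Z^2$ and $\partial A$ is the edge boundary. Then $\mathbb E\Lambda\le C(\log K)^{3/4}$.*

The variable $\Lambda$ is $1$-Lipschitz in $\xi$. For any $u$ supported in the box, decomposing its level sets into components gives $|\langle\xi,u\rangle|\le\Lambda\sum_{x\sim x'}|u(x)-u(x')|$.

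The next lemma adapts the triangle construction of Shor (1986), a version of which is also used by Ding and Wirth.

**Lemma 6.2.** *Let $K=64^T$ with $T\ge1$. For nondecreasing $\varphi$, let $A_\varphi=\{(i,j)\in[K]^2:j\le\varphi(i)\}$. Then*
$$\mathbb E\max_\varphi\sum_{A_\varphi}\xi\ge cK(\log K)^{3/4}.$$

*Proof.* Put $\delta=1/(4\sqrt T)$. Start from $\varphi(x)=x$ on $(0,K]$ and perform $T$ rounds. In a round, consider each current interval $I$ on which the slope lies in $[1/2,3/2]$. Add $\pm\delta\operatorname{dist}(\cdot,\partial I)$ on $I$, and divide $I$ into eight equal intervals. Every resulting function is nondecreasing.

Consider one such choice, on an interval $I$ of length $\ell\ge8^{T+1}$. For each sign, let $Y_\pm$ be the maximum, over later choices, of the sum over the part of $A_\varphi$ with $i\in I$.

Later rounds move the function by at most $\delta\ell/14$. So at least $c\delta\ell^2$ sites, over the middle half of $I$, are included after a plus and excluded after a minus, whatever happens later. The difference $Y_+-Y_-$ is the sum over these sites plus an independent variable. Hence
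$$\mathbb E\max(Y_+,Y_-)\ge\tfrac12(\mathbb EY_++\mathbb EY_-)+c\sqrt\delta\,\ell.$$
Each $Y_\pm$ is the sum of the corresponding maxima for the eight subintervals, so this bound can be iterated.

Under uniformly random signs, the slope at a generic point is a stopped random walk with steps $\pm\delta$. By Kolmogorov's inequality, it leaves $[1/2,3/2]$ with probability at most $1/4$. Each round therefore contributes at least $c\sqrt\delta K$, for a total of $cKT^{3/4}$. ∎

**Lemma 6.3.** *Let $A$ range over the nonempty subsets of a fixed square of side $\ell\ge2$. Then $\max_A|\sum_A\xi|/\sqrt{\partial_hA\,\partial_vA}$ is $1$-Lipschitz in $\xi$ and has mean at most $C(\log\ell)^{3/2}$.*

*Proof.* Write $h=\partial_hA$ and $v=\partial_vA$. The Lipschitz bound follows from $|A|\le hv$.

Set $\xi=0$ outside the square, and let $\omega=\max_R|\sum_R\xi|/\sqrt{|R|}$, the maximum being over rectangles. Then $\mathbb E\omega\le C\sqrt{\log\ell}$. By symmetry assume $h\ge v$, and put $\kappa=\lceil h/v\rceil$. Let $E_t$ average over grid cells of width $\kappa2^t$ and height $2^t$.

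Since $A$ consists of $v/2$ horizontal runs, $|\langle\xi,1_A-E_01_A\rangle|\le2v\omega\sqrt\kappa$. The $\ell_1$ Poincaré inequality in each cell gives $\|1_A-E_t1_A\|_1\le2^t(\kappa v+h)$. Therefore
$$|\langle\xi,E_t1_A-E_{t+1}1_A\rangle|\le C\omega h/\sqrt\kappa.$$
Once $2^t\ge v$, the same bound holds for $|\langle\xi,E_t1_A\rangle|$. In all there are $O(\log\ell)$ terms, each at most $C\omega\sqrt{hv}$. ∎

The last lemma is a weighted form of a known Zarankiewicz bound for axis-parallel segments; see Keller and Smorodinsky (2024) and Chalermsook, Orgo and Zarsav (2025). We include a proof by the block rebuilding method of persistent search trees.

**Lemma 6.4.** *Let $t\le m$ be positive integers. Consider weighted horizontal and vertical lattice segments, each kind having total weight at most $m$. Suppose there is no pair of families, one of each kind and each of weight at least $t$, in which every horizontal segment meets every vertical one. Then the sum of the products of weights over meeting horizontal and vertical pairs is at most $65tm$.*

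*Proof.* By replicating segments and passing to a limit, we may assume unit weights. Sweep a vertical line from left to right, keeping the horizontal segments that it meets in a list ordered by height. Keep $2t$ permanent dummy entries at the bottom. There are at most $2m$ insertions and deletions.

Divide the list into consecutive groups, each of size between $2t$ and $4t$ when created. When a group has received $t$ updates, merge it with a neighbor if it has one, and divide the result into at most five new groups.

Group sizes never exceed $5t$, and at most $1+10m/t$ groups are created. Each group has $t$ members that stay throughout its life. By hypothesis, each group is therefore met in full by fewer than $t$ vertical segments.

A vertical segment meeting $j$ horizontal segments meets at least $j/(5t)-2$ groups in full. Hence $\sum j\le5t(2m+t+10m)\le65tm$. ∎
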